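\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sec}{\mathbb{S}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gw}{\omega}
\newcommand{\gl}{\lambda}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Robust Output Regulation of Non-Collocated Boundary Profiles for Parabolic Equations on Cylinders and Smooth Jordan Domains}
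\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

\begin{abstract}
We construct a linear time-invariant error feedback controller that regulates the entire temperature profile on one end of a cylinder by boundary control on the opposite end. The transfer function has compact values, so the usual surjectivity assumption fails. For harmonic signals with finitely many known frequencies, the controller achieves strong closed-loop stability and exact regulation under all sufficiently small perturbations of the heat capacity, the scalar conductivity, and the drift, reaction and Robin coefficients. The nominal plant may be unstable and have variable coefficients. It must have no drift, and any lateral boundary must be insulated, with vanishing normal derivative of the conductivity. The finite-dimensional truncations of the controller have a robustness margin that is independent of their accuracy. In contrast, for a constant coefficient heat equation every linear time-invariant regulator is destabilized by arbitrarily small rank one perturbations. The positive results extend to smooth Jordan domains in the plane, with control and observation on any two disjoint closed arcs.
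\end{abstract}

\section{Introduction}

This paper is concerned with robust output regulation of a linear system
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad y(t)=C_\Lambda x(t)+Du(t)
\end{equation}
whose output $y(t)$ is a function, such as the temperature distribution on a surface. The output should converge to a reference signal $y_{\rm ref}(t)$ in the presence of the disturbance $w(t)$, and it should do so also when the model is inaccurate. The signals contain finitely many known frequencies $\gw_1,\ldots,\gw_q$. For finite-dimensional outputs the problem is solved by the internal model principle~\cite{FraWon75,Dav76}, which has been extended to wide classes of infinite-dimensional systems~\cite{LogTow97,HamPoh00,RebWei03,PauPoh14}.

Paunonen~\cite{Pau16} designed robust controllers for regular linear systems, and for diagonal exosystems his designs allow an infinite-dimensional output space $Y$. They require the values $P(i\gw_k)$ of the transfer function to be surjective. For a heat equation with Neumann control and an observed boundary profile in $L^2$, these values are compact, and the requirement cannot hold.

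Several ways around this difficulty are known. Humaloja, Kurula and Paunonen~\cite{HumKur19} regulate a finite-dimensional projection of the output. This leaves a residual error, and the tolerated perturbations depend on the projection. Exact regulation has been studied for multi-dimensional heat and wave equations whose input and output form a collocated boundary port~\cite{ZhaGuo25,Wave26}. Non-collocated profiles can be steered by feedforward control based on an exact model~\cite{MeuKug09}. One may also settle for strong closed-loop stability, as is done for infinite-dimensional exosystems~\cite{HamPoh10,Pau17}. Robustness is then conditional: regulation persists for those perturbations that happen to preserve stability, and arbitrarily small ones may fail to do so.

We solve the exact problem, with unconditional robustness, for a class of non-collocated plants. The plant is the equation
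\[
\gamma x_t=\nabla\cdot(a\nabla x)-b\cdot\nabla x-cx+\gamma w
\]
on a cylinder $(0,1)\times\Sigma$ of any dimension, with control on one end and observation on the other. The coefficients may depend on all space variables. Finding the steady-state input amounts to solving an elliptic Cauchy problem, which is exponentially ill-posed.

Our main result is Theorem~\ref{thm:main}. It assumes that the nominal plant has a $C^2$ scalar conductivity and no drift, and that any lateral boundary is insulated, with $\partial_na=0$ there. It assumes neither stability nor a nonresonance condition. It gives one controller with the following properties, for \emph{every} plant whose coefficients are close to the nominal ones ($a$ in $W^{1,\infty}$, $\gamma$ in relative error, and the others in $L^\infty$).
\begin{itemize}
\item The closed-loop system is strongly stable.
\item The error converges to zero in $L^2(\Sigma)$ for all square integrable reference profiles and all distributed disturbances with the given frequencies.
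\item The state and the input are bounded whenever regulation with bounded state and input is possible at all. In that case the error is $O(1/t)$.
\end{itemize}
All sufficiently large finite-dimensional truncations of the controller stabilize the same set of plants exponentially, and their residual errors tend to zero. We are not aware of an earlier result of either kind for non-collocated boundary profiles.

No argument based only on the operator norm of the perturbation can give such a result. Theorem~\ref{thm:negative} shows, for a constant coefficient heat equation, that any linear time-invariant controller regulating a spatial mode of frequency $\mu$ is destabilized by a rank one perturbation of $A$ of norm $O(\mu^{5/2}e^{-\mu})$. Perturbations of the coefficients behave differently because they are local. At distance roughly $e^{-\tau}$ from $i\gw_k$ we estimate the closed loop with the weight $e^{-\tau\xi}$, where $\xi$ is the distance from the observed end. In these norms the closed-loop Green's operator is small, and a local perturbation is not affected by the weight.

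Estimates with exponential weights of this kind are classical in spectral theory~\cite{Tho73} and in Calder\'on's inverse problem~\cite{SylUhl87,Hah96}. Cylinders are the natural setting for them~\cite{DosKen09}, and eigenfunction expansions are used to prove them in~\cite{KenSal11}. Boundary conditions coupling the two ends of a cylinder are known as a regularization of the Cauchy problem~\cite{HaoDuc09}. The weights play the role of Doyle's frequency-dependent scalings~\cite{Doy82}. The new step is an estimate of this type for the boundary value problem created by the internal model, uniform in the frequency and in the truncation.

Section~\ref{sec:plant} introduces the systems, and Section~\ref{sec:problem} states the control problem and its inherent limitations. Section~\ref{sec:minimal} extends the minimal controller of~\cite{Pau16} to stable regular systems on Hilbert spaces, with sectoriality in place of surjectivity. Section~\ref{sec:sector} shows that sectoriality survives local perturbations. The controller is constructed in Section~\ref{sec:controller}, and planar domains are treated in Section~\ref{sec:planar}.

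\section{The Plant, the Exosystem and the Controller}\label{sec:plant}

All spaces are complex. We write $\ran(T)$ for the range of $T$, $\rho(T)$ for its resolvent set, and $R(\gl,T)=(\gl-T)^{-1}$. We also use the notation
\[
\Sec=\{\zeta\in\C\setminus\{0\}\mid \abs{\arg\zeta}\le 3\pi/4\},\qquad J(\zeta,T)=\zeta(\zeta+T)^{-1}.
\]

The plant~\eqref{eq:plant} is a regular linear system~\cite{Wei94} with Hilbert state, input and output spaces $X$, $U$ and $Y$, and with transfer function $P$. The signals $w=Ev$ and $y_{\rm ref}=-Fv$ come from the exosystem
\[
\dot v=Sv,\qquad S=\diag(i\gw_1,\ldots,i\gw_q),
\]
where the $\gw_k\in\R$ are distinct, $E\in\Lin(\C^q,X)$ and $F\in\Lin(\C^q,Y)$. We write $v(t)=\sum_ke^{i\gw_kt}v_k$, and $e=y-y_{\rm ref}$ is the regulation error. A controller is a system
\begin{equation}\label{eq:controller}
\dot z=\mathcal G_1z+\mathcal G_2e,\qquad u=\mathcal Kz,
\end{equation}
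where $\mathcal G_1$ generates a semigroup on a Banach space, $\mathcal G_2$ is bounded and $\mathcal K$ is admissible. The closed loop $\dot x_e=A_ex_e+B_ev$ with state $x_e=(x,z)$ and output $e$ is regular~\cite[Sec.~8]{PauPoh14}, and $B_e=(E,\mathcal G_2F)$ is bounded. Its semigroup is denoted by $T_e(t)$.

We now describe the parabolic plants. Let $\Sigma$ be a bounded Lipschitz domain in a Euclidean space, or a compact connected smooth Riemannian manifold without boundary, with $\dim\Sigma\ge1$. Put
\[
\Omega=(0,1)\times\Sigma,\quad \Gamma_0=\{0\}\times\Sigma,\quad\Gamma_1=\{1\}\times\Sigma,\quad\Gamma_s=(0,1)\times\partial\Sigma .
\]
The length one is only a normalization. With $U=Y=L^2(\Sigma)$ we consider
\begin{subequations}\label{eq:pde}
\begin{align}
\gamma x_t&=\nabla\cdot(a\nabla x)-b\cdot\nabla x-cx+\gamma w\quad\text{in }\Omega,\\
\partial_nx+\beta x&=u\ \text{ on }\Gamma_1,\qquad \partial_nx+\beta x=0\ \text{ on }\Gamma_0\cup\Gamma_s,\\
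y&=x|_{\Gamma_0}.
\end{align}
\end{subequations}
The coefficients $\gamma,b,c,\beta$ are bounded and measurable, $\gamma>0$ almost everywhere, and $a\in W^{1,\infty}(\Omega)$ has a positive lower bound.

\begin{assumption}\label{ass:nominal}
The nominal coefficients $(\gamma_0,a_0,b_0,c_0,\beta_0)$ satisfy $a_0\in C^2(\overline\Omega)$ and $b_0=0$, and on $\Gamma_s$ we have $\beta_0=0$ and $\partial_na_0=0$.
\end{assumption}

The class $\Ops_\delta$ consists of all plants~\eqref{eq:pde} with
\[
\norm{\gamma/\gamma_0-1}_\infty+\norm{a-a_0}_{W^{1,\infty}}+\norm{b}_\infty+\norm{c-c_0}_\infty+\norm{\beta-\beta_0}_\infty<\delta .
\]

The state space is $X=L^2(\Omega,\gamma)$, in which $V=H^1(\Omega)$ is densely and compactly embedded. The operator $-A$ is associated with the form
\[
\fa(x,\psi)=\int_\Omega\bigl(a\nabla x\cdot\nabla\overline\psi+(b\cdot\nabla x+cx)\overline\psi\bigr)+\int_{\partial\Omega}a\beta x\overline\psi ,
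\]
and $(Bu)(\psi)=\int_{\Gamma_1}au\overline\psi$, $Cx=x|_{\Gamma_0}$ and $D=0$. The operators $B\in\Lin(U,V^*)$ and $C\in\Lin(V,Y)$ are compact. Ehrling's lemma gives
\begin{equation}\label{eq:garding}
\re\fa(x,x)\ge m_1\norm x_V^2-m_2\norm x_X^2,\qquad \abs{\fa(x,\psi)}\le m_2\norm x_V\norm\psi_V,
\end{equation}
with constants $m_1,m_2>0$ that are uniform on $\Ops_\delta$ for small $\delta$. By the variational theory of parabolic equations~\cite{LioMag72}, $A$ generates an analytic semigroup and the system is well-posed. It is regular because $R(\gl,A)\colon V^*\to V$ tends strongly to zero as $\abs\gl\to\infty$ in the right half-plane. The same holds after coupling with a controller on a Hilbert space whose operators are all bounded, since the coupled system is given by a form satisfying~\eqref{eq:garding}.

Let $\Lambda=(I-\Delta_\Sigma)^{1/2}$, with Neumann conditions on $\partial\Sigma$. Its eigenvalues are $1=\mu_1\le\mu_2\le\cdots$, and $(\phi_n)$ is a corresponding orthonormal basis of $Y$. For $N\in\N$ let $\Pi_N$ be the orthogonal projection onto $Y_N=\operatorname{span}\{\phi_1,\ldots,\phi_N\}$. We put $\Pi_\infty=I$, $Y_\infty=Y$ and $\mu_\infty=\infty$.

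\section{The Robust Output Regulation Problem and Its Limitations}\label{sec:problem}

We call the signals \emph{feasible} for a plant if there are $x_k$ and $u_k\in U$ solving the regulator equations
\begin{equation}\label{eq:regeq}
(i\gw_k-A)x_k=Bu_k+Ev_k,\qquad C_\Lambda x_k+Du_k+Fv_k=0,\qquad k=1,\ldots,q.
\end{equation}

\medskip\noindent\textbf{The Robust Output Regulation Problem for $\Ops_\delta$.} Find one controller such that the following hold for every plant in $\Ops_\delta$.
\begin{itemize}
\item[(a)] The semigroup $T_e(t)$ is strongly stable.
\item[(b)] We have $\norm{e(t)}\to0$ for all $E$ and $F$ and all initial states.
\item[(c)] If the signals are feasible, the closed-loop state and the input are bounded.
\end{itemize}

Stability of the perturbed closed loops is thus a requirement, whereas in~\cite{PauPoh14,Pau16} it is a hypothesis. The restriction to feasible signals in (c) cannot be avoided by any method of control.

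\begin{lemma}\label{lem:feasible}
If~\eqref{eq:pde} has a trajectory with bounded state and input and with $e(t)\to0$, then the signals are feasible.
\end{lemma}

\begin{proof}
Take Laplace transforms at $\gl=i\gw_k+r$ and let $r\downarrow0$. We have $(\gl-A)\hat x=x(0)+B\hat u+E\hat v$ in $V^*$ and $\hat e=C\hat x+F\hat v$. Here $r\hat x$ and $r\hat u$ are bounded in $X$ and $U$, while $r\hat v\to v_k$ and $r\hat e\to0$. By~\eqref{eq:garding}, $r\hat x$ is bounded in $V$. Any weak limit point of $(r\hat x,r\hat u)$ solves~\eqref{eq:regeq}.
\end{proof}

A feasible reference profile is the trace of an $H^1$ function, so not all profiles are feasible. It follows that (b) is incompatible with exponential closed-loop stability. The next theorem shows that $\Ops_\delta$ also cannot be replaced by a ball of bounded perturbations of $A$.

\begin{theorem}\label{thm:negative}
Let $\gamma=a=c=1$, $b=0$ and $\beta=0$, and let $n\in\N$. Assume that a controller~\eqref{eq:controller} makes $T_e(t)$ bounded, and that $\ip{e(t)}{\phi_n}\to0$ when $w(t)=e^{i\gw_1t}\phi_n$, $y_{\rm ref}=0$ and $x_e(0)=0$. Then there is a rank one operator $A_1\in\Lin(X)$ with
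\[
\norm{A_1}\le M\mu_n^{5/2}e^{-\mu_n}
\]
such that the closed loop with $A+A_1$ in place of $A$ has an eigenvalue with positive real part. The constant $M$ depends only on $\gw_1$.

In particular, every controller satisfying \textup{(a)} and \textup{(b)} for this plant is destabilized by arbitrarily small rank one perturbations of $A$.
\end{theorem}

\begin{proof}
Here $\phi_n$ is regarded as a unit vector of $X$ that does not depend on the axial variable $\xi\in(0,1)$. For $\gl=i\gw_1+r$ with $r>0$ put $(x_\gl,z_\gl)=R(\gl,A_e)(\phi_n,0)$. Then $r\hat e(\gl)=x_\gl|_{\Gamma_0}$. The function $\chi_\gl(\xi)=\ip{x_\gl(\xi,\cdot)}{\phi_n}$ therefore satisfies
\[
-\chi_\gl''+(\gl+\mu_n^2)\chi_\gl=1,\qquad\chi_\gl'(0)=0,\qquad\chi_\gl(0)\to0\ \text{ as }r\downarrow0.
\]
Hence $\chi_\gl\to(1-\cosh\nu\xi)/\nu^2$ uniformly, where $\nu=(i\gw_1+\mu_n^2)^{1/2}=\mu_n+O(1/\mu_n)$. For a suitable $M$, the norm of the limit in $L^2(0,1)$ is at least $2M^{-1}\mu_n^{-5/2}e^{\mu_n}$. Fix $r>0$ with $\norm{x_\gl}\ge M^{-1}\mu_n^{-5/2}e^{\mu_n}$, and define $A_1=\norm{x_\gl}^{-2}\ip{\cdot}{x_\gl}\phi_n$. Since $A_1x_\gl=\phi_n$, the vector $(x_\gl,z_\gl)$ is an eigenvector of the perturbed closed loop with eigenvalue $\gl$.
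\end{proof}

\section{The Minimal Controller Without Surjectivity}\label{sec:minimal}

In this section the plant is any exponentially stable regular linear system on Hilbert spaces. Let $\Pi$ be an orthogonal projection on $Y$ and let $K_k\in\Lin(\ran(\Pi),U)$. On $\ran(\Pi)^q$ we consider the controller
\begin{equation}\label{eq:minimal}
\dot z_k=i\gw_kz_k-\Pi e\quad(k=1,\ldots,q),\qquad u=\eps\sum_{k=1}^qK_kz_k .
\end{equation}
This is the structure of~\cite[Sec.~4]{Pau16} if $\Pi=I$, and that of~\cite{HumKur19} if $\Pi$ has finite rank. Define
\[
T_k=P(i\gw_k)K_k\Pi\in\Lin(Y),\qquad d_k=CR(i\gw_k,A)Ev_k+Fv_k\in Y.
\]
By a \emph{fast transient} we mean the error produced, with $v=0$, by an initial state whose orbit under $T_e(t)$ decays exponentially. Such a signal is square integrable with an exponential weight, by admissibility. If $T_e(t)$ is analytic, it also decays exponentially pointwise.

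\begin{theorem}\label{thm:minimal}
Let $M\ge1$ and $\alpha>0$, with $\abs{\gw_j-\gw_k}\ge2\alpha$ for $j\ne k$. Assume that the growth bound of the plant is less than $-\alpha$, that $\norm{P(\gl)}\le M$ for $\re\gl\ge-\alpha$, and that $\norm{K_k}\le M$. Assume also that for every $k$
\begin{equation}\label{eq:sectorial}
\norm{J(\zeta,T_k)}\le M\ \text{ for all }\zeta\in\Sec,\qquad \Pi T_k\text{ is injective on }\ran(\Pi).
\end{equation}
Then the following hold for $0<\eps\le\alpha/(4qM^3)$.
\begin{itemize}
\item[\textup{(i)}] The semigroup $T_e(t)$ is strongly stable.
\item[\textup{(ii)}] Let $\Pi=I$. Then $e$ is the sum of a fast transient and a continuous function tending to zero. If~\eqref{eq:regeq} has a solution with $u_k\in\ran(K_k)$, the latter function is $O(1/t)$, the closed-loop state is bounded, and $(x(t),u(t))-\sum_ke^{i\gw_kt}(x_k,u_k)\to0$.
\item[\textup{(iii)}] Let $\Pi$ have finite rank. Then $T_e(t)$ is exponentially stable, and $e$ is the sum of a fast transient and $\sum_ke^{i\gw_kt}e_k$, where $\norm{e_k}\le M\dist(d_k,\ran(T_k))$.
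\end{itemize}
\end{theorem}

\begin{proof}
We first estimate the resolvent. For $\re\gl\ge-\alpha$ the equation $(\gl-A_e)(x,z)=(f,g)$ is equivalent to
\begin{equation}\label{eq:resolvent}
x=R(\gl,A)(f+Bu),\quad(\gl-i\gw_j)z_j=g_j-\Pi e,\quad e=CR(\gl,A)f+P(\gl)u,
\end{equation}
where $u=\eps\sum_jK_jz_j$. The operators $R(\gl,A)$, $R(\gl,A)B$ and $CR(\gl,A)$ are uniformly bounded on this half-plane. Away from the points $i\gw_j$ we can eliminate $z$ and obtain
\begin{equation}\label{eq:loop}
(I+L)e=CR(\gl,A)f+\eps\sum_j\frac{P(\gl)K_jg_j}{\gl-i\gw_j},\qquad L=\eps\sum_j\frac{P(\gl)K_j\Pi}{\gl-i\gw_j}.
\end{equation}
Let $D_k$ be the open disc with centre $i\gw_k$ and radius $\alpha/2$. Outside these discs $\norm L\le2q\eps M^2/\alpha\le1/2$. Thus $R(\gl,A_e)$ exists and is uniformly bounded on this part of the half-plane.

Now let $\gl\in D_k$ and suppose that $\zeta=(\gl-i\gw_k)/\eps\in\Sec$. The Schwarz lemma gives $\norm{P(\gl)-P(i\gw_k)}\le2M\abs{\gl-i\gw_k}/\alpha$. Hence $L=T_k/\zeta+L'$ with $\norm{L'}\le2q\eps M^2/\alpha\le1/(2M)$. With $J=J(\zeta,T_k)$ we get
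\[
(I+L)^{-1}=(I+JL')^{-1}J,\qquad(I+L)^{-1}T_k/\zeta=(I+JL')^{-1}(I-J),
\]
and both operators are uniformly bounded. The right-hand side of~\eqref{eq:loop} is $T_kg_k/\zeta$ plus a uniformly bounded linear function of $(f,g)$. So $e$ is a uniformly bounded linear function of $(f,g)$, and~\eqref{eq:resolvent} shows that
\begin{equation}\label{eq:ressector}
(\gl-i\gw_k)R(\gl,A_e)\ \text{ is bounded on }D_k\cap(i\gw_k+\Sec).
\end{equation}

The Riesz projections for the circles $\partial D_k$ split the closed-loop state space into invariant subspaces $X_0\oplus X_1\oplus\cdots\oplus X_q$, where $X_k$ corresponds to $D_k$ for $k\ge1$. On $X_0$ the resolvent is analytic for $\re\gl>-\alpha$, and it is bounded there by the maximum principle. By the Gearhart--Pr\"uss theorem~\cite[Thm.~V.1.11]{EngNag00}, $T_e(t)$ is exponentially stable on $X_0$. For $k\ge1$ the operator $\hat A_k=(A_e-i\gw_k)|_{X_k}$ is bounded, and by~\eqref{eq:ressector} it generates a bounded analytic semigroup. Thus
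\begin{equation}\label{eq:analytic}
\sup_{t>0}\bigl(\norm{e^{t\hat A_k}}+t\norm{\hat A_ke^{t\hat A_k}}\bigr)<\infty .
\end{equation}

Consider~\eqref{eq:resolvent} at $\gl=i\gw_k$. It forces $\Pi e=g_k$, which determines $z_j$ for $j\neq k$. What remains is an equation prescribing $\Pi T_kz_k$. Hence $\hat A_k$ is injective, and it is invertible if $\Pi$ has finite rank. An injective sectorial operator on a Hilbert space has dense range~\cite[Prop.~2.1.1]{Haa06}, so~\eqref{eq:analytic} gives $e^{t\hat A_k}\to0$ strongly. This proves (i). If $\hat A_k$ is invertible, its spectrum is a compact subset of the open left half-plane, which proves the stability claim in (iii).

To prove (ii), let $\pi_kx_e=z_k$. Since $\Pi=I$, every trajectory satisfies
\begin{equation}\label{eq:errorformula}
e(t)=-\pi_k\Bigl(\frac d{dt}-i\gw_k\Bigr)x_e(t)\qquad\text{for each }k,
\end{equation}
where only the component $z_k$ is differentiated. The state is
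\[
x_e(t)=T_e(t)x_e(0)+\sum_ke^{i\gw_kt}\int_0^te^{-i\gw_kr}T_e(r)B_ev_k\,dr .
\]
By~\eqref{eq:errorformula}, the $k$th term of the sum contributes $-\pi_kT_e(t)B_ev_k$ to the error, and this tends to zero by (i). The component of $x_e(0)$ in $X_0$ contributes a fast transient. Its component in $X_k$ contributes $O(1/t)$, by~\eqref{eq:errorformula} and~\eqref{eq:analytic}. If~\eqref{eq:regeq} holds with $u_k=\eps K_kz_k^*$, then $x=\sum_ke^{i\gw_kt}x_k$ and $z_k=e^{i\gw_kt}z_k^*$ form a closed-loop trajectory with $e=0$. Every other trajectory differs from it by an orbit of $T_e(t)$. This proves (ii).

In (iii) the steady state is $\sum_ke^{i\gw_kt}R(i\gw_k,A_e)B_ev_k$. Let $e_k$ be the error amplitude of its $k$th term. The controller equations give $\Pi e_k=0$ and $z_j=0$ for $j\ne k$, so $e_k\in d_k+\ran(T_k)$. We have $J(\zeta,T_k)e_k=e_k$, and $J(\zeta,T_k)T_k=\zeta(I-J(\zeta,T_k))\to0$ as $\zeta\downarrow0$. Therefore $e_k=\lim_{\zeta\downarrow0}J(\zeta,T_k)(d_k-T_ky)$ for every $y\in Y$, and the bound follows.
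\end{proof}

\begin{remark}
If $P(i\gw_k)$ has dense range, then~\eqref{eq:sectorial} holds with $\Pi=I$, $K_k=P(i\gw_k)^*$ and any $M\ge\sqrt2$. Dense range is thus sufficient for regulating one known stable plant. The difficulty is to retain~\eqref{eq:sectorial} when the plant changes and $K_k$ does not.
\end{remark}

\section{Sectoriality of the Non-Collocated Transfer Function}\label{sec:sector}

In this section we regard $x\in V$ as a $Y$-valued function of $\xi\in(0,1)$, so that $x(0)$ and $x(1)$ are its traces on $\Gamma_0$ and $\Gamma_1$. We study forms $\fa_*+\fr$, where
\begin{align*}
\fa_*(x,\psi)&=\int_0^1\bigl(\ip{x'}{\psi'}+\ip{\Lambda x}{\Lambda\psi}\bigr)d\xi=\int_\Omega\bigl(\nabla x\cdot\nabla\overline\psi+x\overline\psi\bigr),\\
\fr(x,\psi)&=\int_\Omega(b\cdot\nabla x+cx)\overline\psi+\int_{\partial\Omega}\beta x\overline\psi+\ip{Hx(0)}{\psi(1)} .
\end{align*}
The coefficients are bounded and complex, and $H\in\Lin(Y)$ will represent a stabilizing feedback. We identify $\fr$ with $(b,c,\beta,H)$ and put
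\[
\abs\fr_1=\norm b_\infty+\norm\beta_{L^\infty(\Gamma_s)},\qquad\abs\fr_0=\norm c_\infty+\norm\beta_{L^\infty(\Gamma_0\cup\Gamma_1)}+\norm H .
\]
We call $\fr$ \emph{nondegenerate} if $\fa_*+\fr$ defines an invertible operator $V\to V^*$. In that case we define $P_\fr u=x(0)$, where
\[
(\fa_*+\fr)(x,\psi)=\ip u{\psi(1)}\qquad\text{for all }\psi\in V.
\]
Nondegeneracy is an open condition. The operator $P_\fr$ is compact and depends continuously on $\fr$ in norm. For $\fr=0$ it equals
\[
P_*=p(\Lambda),\qquad p(\mu)=\frac1{\mu\sinh\mu}.
\]

The following estimate is the core of the paper. It requires no smallness of $\abs\fr_0$, because $\tau$ can be taken large.

\begin{theorem}\label{thm:key}
There is a constant $M_\Sigma$, depending only on $\Sigma$, with the following property. Let $\fr$ be nondegenerate, let $\tau\ge1$, and assume that
\[
\kappa:=M_\Sigma\bigl(\abs\fr_1+\abs\fr_0/\tau\bigr)\le1/2 .
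\]
If $\zeta\in\Sec$ and $N\in\N\cup\{\infty\}$ satisfy $\abs\zeta\le p(\tau)$ and $\tau\le\mu_N$, then $\zeta+P_\fr\Pi_N$ is invertible and
\[
\norm{J(\zeta,P_\fr\Pi_N)-J(\zeta,P_*\Pi_N)}\le\kappa .
\]
\end{theorem}

The proof uses two equivalent norms on $V$ with opposite weights,
\[
\norm x_\pm^2=\int_0^1e^{\pm2\tau\xi}\Bigl(\norm x^2+\frac{\norm{x'}^2+\norm{\Lambda x}^2}{\tau^2}\Bigr)d\xi+\norm{x(0)}^2+e^{\pm2\tau}\norm{x(1)}^2 .
\]
For an antilinear functional $\Phi\in V^*$, let $\norm\Phi_*$ be its norm with respect to $\norm\cdot_+$.

\begin{lemma}\label{lem:weighted}
Let $\tau\ge1$ and $\zeta\in\Sec$. Assume that $\abs\zeta\le p(\tau)$ and $\tau\le\mu_N$, with equality in at least one of these. For all $\Phi\in V^*$ and $d\in Y$ there is a unique $x\in V$ such that
\begin{equation}\label{eq:model}
\fa_*(x,\psi)=\Phi(\psi)+\ip u{\psi(1)}\ \text{ for all }\psi\in V,\qquad u=-\zeta^{-1}\Pi_N(x(0)+d).
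\end{equation}
It satisfies $\norm x_-\le M_0(\tau^{-1}\norm\Phi_*+\norm d)$ with an absolute constant $M_0$.
\end{lemma}

\begin{proof}
In this proof $\lesssim$ denotes inequality up to an absolute constant. By the Riesz representation theorem,
\[
\Phi(\psi)=\int_0^1\Bigl(\ip{f_0}\psi+\frac{\ip{f_1}{\psi'}+\ip{f_2}{\Lambda\psi}}\tau\Bigr)d\xi+\ip{g_0}{\psi(0)}+\ip{g_1}{\psi(1)},
\]
where
\[
\int_0^1e^{-2\tau\xi}\sum_{j=0}^2\norm{f_j}^2d\xi+\norm{g_0}^2+e^{-2\tau}\norm{g_1}^2=\norm\Phi_*^2 .
\]
The problem and the norms decompose orthogonally along the basis $(\phi_n)$. It therefore suffices to solve each scalar problem uniquely, with a bound independent of $n$. Fix $n$, put $\mu=\mu_n$, and let $x,u,d,f_j,g_j$ denote the $n$th components.

\emph{The solution formula.} Write $r=\abs{\xi-\eta}$. The Green's functions of $-\partial_\xi^2+\mu^2$ for the Neumann problem and for the Cauchy problem at $\xi=0$ are
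\begin{align*}
G^{\rm Neu}(\xi,\eta)&=p(\mu)\cosh\bigl(\mu\min\{\xi,\eta\}\bigr)\cosh\bigl(\mu(1-\max\{\xi,\eta\})\bigr),\\
G^{\rm Cau}(\xi,\eta)&=G^{\rm Neu}(\xi,\eta)-\cosh(\mu\xi)\,G^{\rm Neu}(0,\eta)=-\frac{\sinh\mu r}\mu\,\mathbf 1_{\xi>\eta}.
\end{align*}
Let $x^0$ solve the first equation in~\eqref{eq:model} with $u=0$. For general $u$ the solution is $x=x^0+p(\mu)\cosh(\mu\xi)u$. The second equation is then equivalent to $p(\mu)u=-(1-\sigma)(x^0(0)+d)$, where
\[
\sigma=\frac\zeta{\zeta+p(\mu)}\ \text{ if }n\le N,\qquad\sigma=1\ \text{ if }n>N.
\]
With $G=\sigma G^{\rm Neu}+(1-\sigma)G^{\rm Cau}$, the unique solution is therefore
\begin{equation}\label{eq:solution}
\begin{split}
x(\xi)={}&\int_0^1\Bigl(Gf_0+\frac{\partial_\eta G\,f_1+\mu Gf_2}\tau\Bigr)d\eta\\
&+G(\xi,0)g_0+G(\xi,1)g_1-(1-\sigma)\cosh(\mu\xi)\,d .
\end{split}
\end{equation}
The derivative $x'$ is obtained by differentiating the kernels off the diagonal and adding $\tau^{-1}f_1(\xi)$, which comes from the jump of $\partial_\eta G$.

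\emph{Bounds for $\sigma$.} For $\zeta\in\Sec$ we have $\sqrt2\,\abs{\zeta+p(\mu)}\ge\max\{\abs\zeta,p(\mu)\}$, so $\abs\sigma$ and $\abs{1-\sigma}$ are at most $\sqrt2$. If $\mu<\tau$, then $n\le N$ and $\abs\sigma\le\sqrt2\,p(\tau)/p(\mu)$. If $\mu>\tau$ and $n\le N$, then $\tau<\mu_N$. In this case $\abs\zeta=p(\tau)$ and $\abs{1-\sigma}\le\sqrt2\,p(\mu)/p(\tau)$. Altogether
\begin{equation}\label{eq:sigma}
\abs\sigma\lesssim\frac\mu\tau e^{\mu-\tau}\ \text{ if }\mu\le\tau,\qquad\abs{1-\sigma}\lesssim\frac\tau\mu e^{\tau-\mu}\ \text{ if }\mu\ge\tau .
\end{equation}

\emph{Bounds for the kernels.} For $j\in\{0,1,2\}$ let $\mathcal D^j$ be any product of $j$ of the operations $\partial_\xi$, $\partial_\eta$ and multiplication by $\mu$. Since $\mu\ge1$ and $\sinh(\mu r)/\mu$ increases with $\mu$, for $\xi\ne\eta$ we have
\[
\abs{\mathcal D^jG^{\rm Neu}}\lesssim\mu^{j-1}e^{-\mu r},\qquad\abs{\mathcal D^jG^{\rm Cau}}\le m^{j-1}e^{mr}\mathbf 1_{\xi>\eta},\quad m=\max\{\mu,\tau\}.
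\]
Combining these with~\eqref{eq:sigma} gives
\[
e^{-\tau(\xi-\eta)}\abs{\mathcal D^jG}\lesssim
\begin{cases}
\mu^j\tau^{-1}e^{-(\tau-\mu)(1-r)}+\tau^{j-1},&\mu\le\tau,\\[.5ex]
\mu^{j-1}e^{-(\mu-\tau)r}+\tau\mu^{j-2}e^{-(\mu-\tau)(1-r)},&\mu>\tau .
\end{cases}
\]
Each term on the right is at most $\tau^{j-1}$, except for the term $\mu e^{-(\mu-\tau)r}$ that occurs when $j=2$ and $\mu>\tau$. This term is a convolution kernel, and its norm on $L^2(0,1)$ is $\lesssim\mu/(1+\mu-\tau)\le\tau$. Consequently the kernels $\tau^{-j}e^{-\tau(\xi-\eta)}\mathcal D^jG$ are pointwise $\lesssim\tau^{-1}$ for $j\le1$, and they define operators of norm $\lesssim\tau^{-1}$ on $L^2(0,1)$ for $j\le2$.

These are exactly the kernels that appear when~\eqref{eq:solution} is inserted into $\norm x_-$. The terms involving $g_0$, $g_1$, $x(0)$ or $x(1)$ require only $j\le1$. The jump term contributes $\tau^{-2}\norm{e^{-\tau\xi}f_1}_{L^2}$. This proves the estimate for $d=0$. Finally, \eqref{eq:sigma} gives $\abs{1-\sigma}(1+\mu/\tau)e^{(\mu-\tau)\xi}\lesssim1$ on $[0,1]$, so the last term in~\eqref{eq:solution} contributes $\lesssim\abs d$.
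\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Increasing $\tau$ does not increase $\kappa$, so we may assume that $\abs\zeta=p(\tau)$ or $\tau=\mu_N$. In each integral defining $\fr$ we write $x\overline\psi=(e^{-\tau\xi}x)(e^{\tau\xi}\overline\psi)$, and likewise with $\nabla x$ in place of $x$. This is the step that uses locality. On $\Gamma_s$ we apply the trace inequality
\[
\norm y_{L^2(\partial\Sigma)}^2\le M'\norm y\norm{\Lambda y}\le M'\tau\bigl(\norm y^2+\tau^{-2}\norm{\Lambda y}^2\bigr).
\]
Since also $\abs{\ip{Hx(0)}{\psi(1)}}\le\norm H\norm x_-\norm\psi_+$, we obtain
\begin{equation}\label{eq:local}
\norm{\fr(x,\cdot)}_*\le M_1\bigl(\tau\abs\fr_1+\abs\fr_0\bigr)\norm x_-
\end{equation}
with $M_1$ depending only on $\Sigma$.

Given $d\in Y$, let $x^d$ solve~\eqref{eq:model} with $\Phi=0$. Then $\norm{x^d}_-\le M_0\norm d$ and $x^d(0)+d=J(\zeta,P_*\Pi_N)d$. Let $\mathcal Wx$ be the solution of~\eqref{eq:model} with $\Phi=-\fr(x,\cdot)$ and $d=0$. We may assume $M_0\ge1$, and we take $M_\Sigma=2M_0^2M_1$. By Lemma~\ref{lem:weighted} and~\eqref{eq:local}, the norm of $\mathcal W$ with respect to $\norm\cdot_-$ is at most $\kappa/(2M_0)\le1/2$. Hence $x=x^d+\mathcal Wx$ has a solution, and $\norm{x-x^d}_-\le\kappa\norm d$.

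Put $y=x(0)+d$. Then $(\fa_*+\fr)(x,\psi)=\ip{-\zeta^{-1}\Pi_Ny}{\psi(1)}$ for all $\psi$, so $x(0)=-\zeta^{-1}P_\fr\Pi_Ny$. This means that $(\zeta+P_\fr\Pi_N)y=\zeta d$. Thus $\zeta+P_\fr\Pi_N$ is surjective, and it is invertible because $P_\fr$ is compact. Moreover
\[
\norm{J(\zeta,P_\fr\Pi_N)d-J(\zeta,P_*\Pi_N)d}=\norm{x(0)-x^d(0)}\le\kappa\norm d .\qedhere
\]
\end{proof}

Now let $\fr_0$ be nondegenerate with $\abs{\fr_0}_1=0$. By Theorem~\ref{thm:key}, the compact operator $P_{\fr_0}$ has no small eigenvalues in $-\Sec$. It therefore has only finitely many eigenvalues there. Let $Q$ be their Riesz projection, and define
\begin{equation}\label{eq:gain}
K=I-Q+\bigl(P_{\fr_0}|_{\ran(Q)}\bigr)^{-1}Q .
\end{equation}
The operator $K$ is invertible, $K-I$ has finite rank, and $P_{\fr_0}K=P_{\fr_0}(I-Q)+Q$ has no spectrum in $-\Sec$.

\begin{theorem}\label{thm:gain}
Let $\fr_0$ and $K$ be as above. There are $\delta_1>0$, $N_0\in\N$ and $M\ge1$ such that the following hold whenever $\abs{\fr-\fr_0}_0+\abs{\fr-\fr_0}_1<\delta_1$ and $N_0\le N\le\infty$. The form $\fr$ is nondegenerate, $\Pi_NK$ is invertible on $Y_N$, and $T=P_\fr\Pi_NK\Pi_N$ satisfies
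\[
\norm{J(\zeta,T)}\le M\ \text{ for all }\zeta\in\Sec,\qquad\Pi_NT\text{ is injective on }Y_N .
\]
\end{theorem}

\begin{proof}
Nondegeneracy holds for small $\delta_1$. The operators $K^{(N)}=I+\Pi_N(K-I)\Pi_N$ commute with $\Pi_N$, agree with $\Pi_NK$ on $Y_N$, and converge to $K$ in norm. In particular, they are invertible for large $N$. We have $T=P_\fr\Pi_NK^{(N)}$. Whenever $J=J(\zeta,P_\fr\Pi_N)$ exists,
\begin{equation}\label{eq:factor}
\zeta+T=(\zeta+P_\fr\Pi_N)\bigl[K^{(N)}-J\,(K^{(N)}-I)\bigr].
\end{equation}
The diagonal operators $J(\zeta,P_*\Pi_N)$ have norm at most $\sqrt2$, and they tend strongly to zero as $\zeta\to0$ in $\Sec$ and $N\to\infty$. Since $K-I$ has finite rank, $J(\zeta,P_*\Pi_N)(K^{(N)}-I)\to0$ in norm. The number $\kappa$ in Theorem~\ref{thm:key} becomes arbitrarily small when $\tau$ is large and $\delta_1$ is small. We can therefore fix $\tau$, $\delta_1$ and $N_0$ so that $\kappa\le1/2$, $\mu_{N_0}\ge\tau$, and the bracket in~\eqref{eq:factor} is within $1/(2\norm{K^{-1}})$ of $K$ for $\zeta\in\Sec$ with $\abs\zeta\le p(\tau)$. For these $\zeta$ we get $\norm{J(\zeta,T)}\le4\norm{K^{-1}}$.

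On the set of $\zeta\in\Sec$ with $\abs\zeta\ge p(\tau)$, both $(\zeta+P_{\fr_0}K)^{-1}$ and $J(\zeta,P_{\fr_0}K)$ are bounded. By compactness of $P_{\fr_0}$, we have $T\to P_{\fr_0}K$ in norm as $\fr\to\fr_0$ and $N\to\infty$. After decreasing $\delta_1$ and increasing $N_0$, a Neumann series bounds $J(\zeta,T)$ on this set as well.

Finally, let $y\in Y_N$ and $\Pi_NTy=0$. Then $y'=K^{(N)}y\in Y_N$ satisfies $\Pi_NP_\fr y'=0$, and hence
\[
(\zeta+P_\fr\Pi_N)(y'-\zeta^{-1}P_\fr y')=\zeta y'.
\]
It follows that $\Pi_NJy'=y'$ for all small $\zeta>0$. Since $J(\zeta,P_*\Pi_N)y'\to0$ as $\zeta\downarrow0$, Theorem~\ref{thm:key} gives $\norm{y'}\le\norm{y'}/2$. Thus $y'=0$ and $y=0$.
\end{proof}

\section{The Robust Controller}\label{sec:controller}

We construct the controller in four steps. Only the nominal coefficients are used in its definition.

\medskip\noindent\textbf{Step $1^\circ$:} Put $h=a_0^{-1/2}$, and replace $x$, $u$, $y$, $w$ and $y_{\rm ref}$ by their quotients by $h$. Dividing the equation by $ah$ turns~\eqref{eq:pde} into a plant of the same form with coefficients
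\begin{gather*}
\tilde\gamma=\frac\gamma a,\qquad\tilde a=1,\qquad\tilde b=\frac ba+\nabla\log\frac{a_0}a,\\
\tilde c=\frac ca+\frac{(b-\nabla a)\cdot\nabla h}{ah}-\frac{\Delta h}h,\qquad\tilde\beta=\beta+\frac{\partial_nh}h .
\end{gather*}
The new nominal plant satisfies Assumption~\ref{ass:nominal}, and perturbations of size $\delta$ become perturbations of size $O(\delta)$. We work with the new variables and drop the tildes. In the original variables, the input of the controller is divided by $h|_{\Gamma_0}$ and its output is multiplied by $h|_{\Gamma_1}$.

\medskip\noindent\textbf{Step $2^\circ$:} Choose a finite-dimensional compensator
\begin{equation}\label{eq:stabilizer}
\dot z_0=G_1z_0+G_2e,\qquad u=K_0z_0+u'
\end{equation}
that stabilizes the nominal plant exponentially and satisfies $i\gw_k\in\rho(G_1)$ for all $k$. It exists by Lemma~\ref{lem:stabilizer}, and it can be omitted if the nominal plant is exponentially stable.

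\medskip\noindent\textbf{Step $3^\circ$:} At $i\gw_k$, the transfer function from $u'$ to $e$ of the stabilized plant is $P_{\fr_k}$, where
\begin{equation}\label{eq:rk}
\fr_k=\bigl(b,\ c+i\gw_k\gamma-1,\ \beta,\ -K_0R(i\gw_k,G_1)G_2\bigr).
\end{equation}
This follows by eliminating $z_0$, which also shows that $\fr_k$ is nondegenerate when the stabilized plant is exponentially stable. For the nominal plant $\abs{\fr_k}_1=0$. Let $K_k$ be the operator~\eqref{eq:gain} for this nominal form.

\medskip\noindent\textbf{Step $4^\circ$:} For $\eps>0$ and $N\in\N\cup\{\infty\}$, complete~\eqref{eq:stabilizer} with the internal model
\[
\dot z_k=i\gw_kz_k-\Pi_Ne,\quad z_k\in Y_N\quad(k=1,\ldots,q),\qquad u'=\eps\sum_{k=1}^q\Pi_NK_kz_k .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:nominal} hold. There are $\delta>0$, $\eps^*>0$ and $N_0\in\N$ such that the following hold for every $0<\eps\le\eps^*$.
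\begin{itemize}
\item[\textup{(i)}] The controller with $N=\infty$ solves the robust output regulation problem for $\Ops_\delta$. For every plant in $\Ops_\delta$ and all signals that are feasible for it,
\[
\norm{e(t)}=O(1/t),\qquad(x(t),u(t))-\sum_ke^{i\gw_kt}(x_k,u_k)\to0 .
\]
\item[\textup{(ii)}] For every finite $N\ge N_0$ the controller is finite-dimensional and stabilizes every plant in $\Ops_\delta$ exponentially. For each such plant and all signals, $e(t)-\sum_ke^{i\gw_kt}e_k^N$ tends to zero exponentially, where $e_k^N\in Y$ and $e_k^N\to0$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The claims are invariant under Step~$1^\circ$, so let $a=1$. We apply Theorem~\ref{thm:minimal} to the stabilized plant, which has state $(x,z_0)$, input $u'$, and disturbance operator $(E,G_2F)$. We take $\Pi=\Pi_N$ and the gains $\Pi_NK_k|_{Y_N}$, whose norms are at most $\norm{K_k}$.

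For small $\delta$, Lemma~\ref{lem:stabilizer} provides the required growth bound and transfer function bound, uniformly on $\Ops_\delta$. The forms~\eqref{eq:rk} are within $O(\delta)$ of their nominal values. After decreasing $\delta$, Theorem~\ref{thm:gain} therefore gives~\eqref{eq:sectorial} for all $k$, with a constant independent of the plant and of $N\in[N_0,\infty]$. Thus Theorem~\ref{thm:minimal} applies with common values of $M$ and $\alpha$, and we put $\eps^*=\alpha/(4qM^3)$. The closed-loop semigroups are analytic, so fast transients decay exponentially pointwise.

Let $N=\infty$. A solution $(x_k,u_k)$ of~\eqref{eq:regeq} gives the solution $((x_k,0),u_k)$ for the stabilized plant, because the compensator is driven by $e$. We have $u_k\in\ran(K_k)$, since $K_k$ is invertible. Part (i) now follows from Theorem~\ref{thm:minimal}(i)--(ii).

For finite $N$ we have $\Pi_NK_kY_N=Y_N$. Theorem~\ref{thm:minimal}(iii) gives exponential stability and
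\[
\norm{e_k^N}\le M\dist(d_k,P_{\fr_k}Y_N),
\]
where $d_k$ does not depend on $N$. By Theorem~\ref{thm:gain} with $N=\infty$, the operator $P_{\fr_k}K_k$ is sectorial and injective, so it has dense range. Hence the increasing spaces $P_{\fr_k}Y_N$ have dense union, and $e_k^N\to0$.
\end{proof}

\begin{remark}\label{rem:integrator}
Suppose $a_0=c_0=1$ and $\beta_0=0$, and let the signals be constant. No compensator is needed, the nominal steady-state gain is $P_*\ge0$, and $K_1=I$. The controller is then the pointwise integrator
\[
u_t(s,t)=-\eps\,e(s,t),\qquad s\in\Sigma .
\]
Each actuator point uses only the sensor point opposite to it, although the perturbations in $\Ops_\delta$ may couple all spatial modes.
\end{remark}

\begin{remark}
Anisotropic perturbations of the conductivity cannot be added to Theorem~\ref{thm:main}(i). In Remark~\ref{rem:integrator} take $\gamma_0=1$ and $\Sigma=\R/2\pi\mathbb Z$. Replace $\partial_\xi$ by $\partial_\xi+\theta\partial_s$ in the equation and in the boundary conditions. The closed-loop eigenvalues for the mode $e^{ins}$ include the zeros of
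\[
\gl+\eps e^{in\theta}p\bigl(\sqrt{\gl+1+n^2}\bigr).
\]
By Rouch\'e's theorem there is a zero $-\eps e^{in\theta}p(\sqrt{1+n^2})(1+o(1))$ as $n\to\infty$. For every small $\theta\ne0$, infinitely many of these have positive real part.
\end{remark}

\section{Robust Control of a Heat Equation on a Planar Domain}\label{sec:planar}

In two dimensions the cylindrical shape is not needed. Let $\Omega'\subset\R^2$ be a bounded simply connected domain with $C^\infty$ boundary. Let $\Gamma_0'$ and $\Gamma_1'$ be disjoint closed boundary arcs of positive length, and let $\Gamma_s'$ be the rest of the boundary. The arcs may be arbitrarily short and far apart. We consider~\eqref{eq:pde}, Assumption~\ref{ass:nominal} and the class $\Ops_\delta$ with these sets in place of $\Omega$, $\Gamma_0$, $\Gamma_1$ and $\Gamma_s$.

For a suitable $\ell>0$ there is a conformal map $f$ from the rectangle $\Omega=(0,1)\times(0,\ell)$ onto $\Omega'$ that takes the sides $\xi=0$ and $\xi=1$ onto $\Gamma_0'$ and $\Gamma_1'$. It is the composition of a map onto the unit disc, which extends analytically across $\partial\Omega$ by reflection, and a Riemann map, which is smooth up to the boundary. Hence $f\in C^\infty(\overline\Omega)$. Put $\varrho=\abs{f'}\circ f^{-1}$.

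\begin{theorem}
Let the nominal plant on $\Omega'$ satisfy Assumption~\ref{ass:nominal}. Then the conclusions of Theorem~\ref{thm:main} hold with $U=L^2(\Gamma_1',\varrho\,ds)$ and $Y=L^2(\Gamma_0',\varrho^{-1}ds)$, for the controller designed on the rectangle. In particular, for $N=\infty$ we have $\norm{e(t)}_{L^2(\Gamma_0')}\to0$ for every plant in $\Ops_\delta$.
\end{theorem}

\begin{proof}
The map $x\mapsto x\circ f$ preserves the Dirichlet integral, and by the Poincar\'e inequality it is an isomorphism from $H^1(\Omega')$ onto $H^1(\Omega)$. A change of variables in the weak formulation gives the plant~\eqref{eq:pde} with $\Sigma=(0,\ell)$ and coefficients
\[
\abs{f'}^2\,\gamma\circ f,\qquad a\circ f,\qquad(Df)^T(b\circ f),\qquad\abs{f'}^2\,c\circ f,\qquad\abs{f'}\,\beta\circ f .
\]
Its input and output are $\abs{f'}\,u\circ f$ and $y\circ f$, and these substitutions are unitary from $U$ and $Y$ onto $L^2(0,\ell)$. The new heat capacity degenerates at the corners, which is allowed in Section~\ref{sec:plant}. Conformality preserves the condition $\partial_na_0=0$, so Assumption~\ref{ass:nominal} holds on the rectangle. Since $f'$ is bounded, perturbations of size $\delta$ become perturbations of size $O(\delta)$, and $Y$ embeds continuously in $L^2(\Gamma_0')$. The claims follow from Theorem~\ref{thm:main}.
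\end{proof}

The curves $\xi\mapsto f(\xi,s)$ are the flux lines of the harmonic function that equals $0$ on $\Gamma_0'$, equals $1$ on $\Gamma_1'$, and has zero normal derivative elsewhere. Apart from scalar weights and finite rank terms, the controller passes the error at each sensor point through the internal model and applies the result at the other end of the flux line through that point.

\appendix
\section{Appendix}

The following lemma collects standard facts on the stabilization of parabolic systems.

\begin{lemma}\label{lem:stabilizer}
Let Assumption~\ref{ass:nominal} hold with $a_0=1$. There is a finite-dimensional compensator~\eqref{eq:stabilizer}, with $i\gw_k\in\rho(G_1)$ for all $k$, that stabilizes the nominal plant exponentially. For any such compensator there are $\delta,\alpha,M>0$ with the following property. For every plant in $\Ops_\delta$ with $a=1$, the stabilized system has growth bound less than $-\alpha$, and its transfer function is bounded by $M$ for $\re\gl\ge-\alpha$.
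\end{lemma}

\begin{proof}
The nominal operator $A$ has compact resolvent and generates an analytic semigroup. The plant is therefore the parallel connection of a finite-dimensional system $P_u$ and an exponentially stable system $P_s$. An eigenfunction of $A$ that vanishes on $\Gamma_0$ has zero Cauchy data there. Its extension by zero across $\Gamma_0$ satisfies $\abs{\Delta x}\le\mathrm{const}\,\abs x$, so it vanishes by unique continuation~\cite{Aro57}. The same argument applies to $A^*$ and $\Gamma_1$. By the Hautus test, $P_u$ is observable and controllable, and it has a finite-dimensional observer-based stabilizer $\mathcal C$.

The function $P_s$ is analytic near the closed right half-plane and has compact values. It tends to zero in norm at infinity, because $B$ and $C$ are compact. It is thus a uniform limit of transfer functions $P_r$ of stable finite-dimensional systems. The feedback $u=\mathcal C(y-P_ru)$ connects the stable loop $(P_u,\mathcal C)$ with the stable system $P_s-P_r$. If $\norm{P_s-P_r}_{H^\infty}$ is small, the result is exponentially stable by the small gain theorem. This compensator has the form~\eqref{eq:stabilizer}. Subtracting a small multiple of the identity from $G_1$ ensures $i\gw_k\in\rho(G_1)$ and preserves stability.

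For the second claim, let $\fa$, $V$ and $X$ refer to the stabilized system. Then~\eqref{eq:garding} holds with uniform constants. Choose $\alpha>0$ so that the nominal growth bound is less than $-2\alpha$. For $\re\gl\ge-2\alpha$ and $\nu=\bigl\lvert\gl\norm x_X^2+\fa(x,x)\bigr\rvert$ we have
\[
m_1\norm x_V^2\le\nu+(m_2+2\alpha)\norm x_X^2,\qquad\abs\gl\norm x_X^2\le\nu+m_2\norm x_V^2 .
\]
Hence $m_1\norm x_V^2\le4\nu$ when $\abs\gl$ exceeds a uniform constant. For such $\gl$, the Lax--Milgram lemma shows that $\gl\ip\cdot\cdot_X+\fa$ has a uniformly bounded inverse $V^*\to V$. On the remaining compact set of $\gl$, this form differs from the invertible nominal one by $O(\delta)$, so the same conclusion holds for small $\delta$. This bounds the transfer function and excludes spectrum from $\re\gl\ge-2\alpha$. The growth bound of an analytic semigroup equals its spectral bound, which completes the proof.
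\end{proof}

\end{document}
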